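# The Critical Sparsity of Stable Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning at initialization is useful only if the pruned network can still be trained. Its theory has mostly addressed the first forward and backward pass, or networks of fixed depth. We determine how far a deep Stable Resnet can be pruned without changing its training in the feature-learning regime. The answer depends on the number $K$ of incoming weights that a neuron keeps, *summed over all layers*. For random and magnitude pruning, $K\to\infty$ is necessary and sufficient to reproduce the dense network over any fixed number of steps of optimizers with bounded updates, such as Adam. No relation between width, depth and $K$ is needed, and almost every layer may be empty. Sensitivity-based pruning fails much earlier: for bounded activations, at any polynomially small density, it removes all incoming residual weights of almost every neuron.

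## 1 Introduction

Pruning at initialization aims to train a sparse network without ever training the dense one. SNIP (Lee et al., 2019) keeps the weights with the largest sensitivity $|W\,\partial\mathcal L/\partial W|$, an approach known as Sensitivity-Based Pruning (SBP). Hayou et al. (2021) analysed SBP at large depth. They defined the critical sparsity as the point where a first layer becomes empty, proposed to rescale the surviving weights, and introduced the Stable Resnet, whose $L$ branches are multiplied by $L^{-1/2}$. Avoiding such *layer collapse* is also the goal of Tanaka et al. (2020).

Several observations are not explained by this analysis. At 99.9% sparsity, the CIFAR10 accuracy reported by Hayou et al. (2021) rises from 52% to 73% as the depth goes from 32 to 104. Shuffling a SNIP mask within layers has little effect (Frankle et al., 2021), and random pruning becomes competitive in wide and deep networks (Liu et al., 2022). To address such observations, one has to follow the pruned network through training while its depth grows.

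Existing results treat sparsity and depth separately. For pruned networks, there are tangent kernel and graphon limits at fixed depth (Yang and Wang, 2023; Pham et al., 2026), Jacobian estimates at initialization (Dadoun et al., 2025), and learning rate scalings (Dey et al., 2024). For dense Stable Resnets, the feature-learning limit was developed by Yang et al. (2024), Bordelon et al. (2024) and Yao et al. (2025). Width and depth limits commute at initialization (Hayou and Yang, 2023) and, for linear activations, during training (Zhang and Hayou, 2026). The closest idea to ours appears for dense two-layer branches, where the product of hidden width and depth acts as an effective width (Chizat, 2025; Chaintron et al., 2026; Zhou and Bordelon, 2026).

We establish three results for Stable Resnets of width $N$ and depth $L$.

- **A sharp threshold.** Random and magnitude pruning preserve the training dynamics exactly when the total fan-in $K$ diverges (Theorems 1 and 2). The critical density is thus $1/(NL)$. The layerwise densities have no effect on the limit, provided that no single layer holds a fixed fraction of the weights.
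- **Conditioning during training.** When $K\ge(\log N)^2$, the Jacobian of the pruned network has a bounded condition number, uniformly over all weights that training can reach (Proposition 1).
- **A separation between criteria.** For bounded activations, SBP cuts almost every neuron off from all residual branches at any polynomially small density (Theorem 3).

| Density $p$ | Random or magnitude pruning | SBP (bounded activation) |
|---|---|---|
| $(NL)^{-1}\ll p\le (NL)^{-\alpha}$ | same training limit as the dense network | almost all neurons collapse |
| $p=O((NL)^{-1})$ | a positive fraction of neurons collapse | almost all neurons collapse |

*Table 1: Behaviour as $N,L\to\infty$, for any fixed $\alpha\in(0,1)$.*

The proofs are in the appendices. They concern the finite network with exact back-propagation, and do not assume gradient independence.

## 2 Training Pruned Stable Residual Networks

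### 2.1 Setup and notations

For $z,z'\in\mathbb R^N$, write $\langle z,z'\rangle=N^{-1}\sum_i z_iz_i'$ and $\|z\|^2=\langle z,z\rangle$. For an input $x\in\mathbb R^d$, the pruned Stable Resnet is

$$y^0(x)=Ux,\qquad y^l(x)=y^{l-1}(x)+\frac1{\sqrt K}(\delta^l\circ W^l)\,\phi(y^{l-1}(x)),\qquad f(x)=\langle v,y^L(x)\rangle .\tag{1}$$

Here $\delta^l$ is a binary $N\times N$ mask and $\circ$ is the entrywise product. The entries of $U$ and $v$ are initialized as independent standard Gaussians, independently of the rest. We assume that $\phi$ and $\phi'$ are Lipschitz, as for tanh, GELU and SiLU.

**Assumption 1 (Mask).** At initialization, the pairs $(\delta^l_{ij},W^l_{ij})$ are independent, and identically distributed within each layer, with $\mathbb P(\delta^l_{ij}=1)=p_l$. Given $\delta^l_{ij}=1$, the weight $W^l_{ij}$ is symmetric, has variance 1, and satisfies $\mathbb E\exp((W^l_{ij})^2/\kappa)\le2$ for a fixed $\kappa$. The *total fan-in* is

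$$K=N\sum_{l=1}^Lp_l .$$

This covers random pruning of Gaussian weights. It also covers Magnitude-Based Pruning (MBP) at arbitrary layerwise thresholds, with the survivors normalized to unit variance. In both cases one can take $\kappa=8$. If $p_l=p$, then $K^{-1/2}=L^{-1/2}(pN)^{-1/2}$, which combines the Stable Resnet scaling with the rescaling of Hayou et al. (2021). The dense network is the case $p=1$.

Fix a finite set $\mathcal X$ of training and test inputs. The loss $\mathcal L_t$ at step $t$ is a function of $(f(x))_{x\in\mathcal X}$ with Lipschitz gradient; its dependence on $t$ allows mini-batches. The normalized gradient $G_t$ of a residual weight is $N\sqrt K\,\partial\mathcal L_t/\partial W^l_{ij}$. For an entry of $U$ or $v$, it is $N$ times the partial derivative.

**Assumption 2 (Optimizer).** At step $t$, each surviving residual weight changes by $-K^{-1/2}Q_t(G_0,\dots,G_t)$, and each entry of $U$ and $v$ by $-Q_t(G_0,\dots,G_t)$. The functions $Q_t$ are bounded and Lipschitz, and may differ between $U$, $W$ and $v$.

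Examples are Adam with a positive $\epsilon$, and SGD with entrywise clipping at any fixed level. For $p=1$, this is the feature-learning scaling of Yang et al. (2024).

**Definition 1 (Spread sequence).** A sequence of networks is *spread* if $N\to\infty$ and $\max_lp_l/\sum_lp_l\to0$.

For constant densities, this only says that $N,L\to\infty$. We measure depth by the share of weights already used, and set $\tau_l=\sum_{l'\le l}p_{l'}/\sum_{l'\le L}p_{l'}$ and $l(\tau)=\max\{l:\tau_l\le\tau\}$.

### 2.2 Pruned and dense networks have the same training limit

**Theorem 1 (A diverging total fan-in suffices).** *Under Assumptions 1 and 2, there are numbers $f_t^\infty(x)$, depending only on $\phi$, $\mathcal X$, the losses and the optimizer, such that along every spread sequence with $K\to\infty$,*

$$f_t(x)\to f_t^\infty(x)\quad\text{in probability, for all }t\ge0\text{ and }x\in\mathcal X .$$

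*Moreover, the joint empirical law of the coordinates of finitely many hidden states $y_t^{l(\tau)}(x)$ converges in probability, in the Wasserstein distance $W_2$. Its limit is deterministic and is the same for all these sequences.*

The divergence of $K$ may be arbitrarily slow. When $K\ll L$, a typical neuron receives no weight in a typical layer. When $K\ll L/N$, almost all layers are empty. In a feedforward network, by comparison, the expected number of paths through $L$ pruned layers is $N(pN)^L$, so deep networks disconnect below density $1/N$.

Since Theorem 1 holds along every sequence, it has the following uniform form.

**Corollary 1 (A budget independent of depth).** *For every $t$ and $\varepsilon>0$, there is $K_0$ with the following property. For all $N,L\ge K_0$ and $p\ge K_0/(NL)$, random pruning or MBP at density $p$ changes the predictions on $\mathcal X$ at step $t$ by at most $\varepsilon$, with probability at least $1-\varepsilon$.*

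Thus about $K_0N$ of the $LN^2$ residual weights suffice.

### 2.3 Conditioning during training

The main step towards Theorem 1 is a stability estimate that does not depend on how the weights were moved.

**Proposition 1 (Pruned Stable Resnets stay well-conditioned).** *Fix $R$ and a spread sequence with $K\ge(\log N)^2$. There is $C$ such that the following holds with probability tending to one. For all $\|y^0\|\le R$, all $l$, and all weights within entrywise distance $RK^{-1/2}$ of their initial values, the singular values of $\partial y^l/\partial y^0$ lie in $[1/C,C]$.*

A direct Grönwall bound is of order $e^{C\sqrt K}$. Martingale cancellation is not available either, since after one update each hidden state depends on the later layers. We show instead that the whole trajectory $(y^l)_l$ is approximated to accuracy $\varepsilon$ by a non-anticipating process described by $O(N\varepsilon^{-3/2})$ bits, whatever $L$ and $K$ are. Martingale inequalities hold simultaneously for all descriptions, and they can be summed over scales because $3/2<2$. This reduces training to computations of fixed size, whose limits do not depend on the mask.

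## 3 Neuron Collapse and Sensitivity-Based Pruning

Theorem 1 shows that layer collapse does no harm in a Stable Resnet. The relevant failure concerns neurons, and we borrow its name from Frankle et al. (2021).

**Definition 2 (Neuron collapse).** Neuron $i$ is *collapsed* if $\delta^l_{ij}=0$ for all $l$ and $j$.

A collapsed neuron satisfies $y_i^L(x)=y_i^0(x)$ throughout training.

**Theorem 2 (A diverging total fan-in is necessary).** *Suppose that $\phi$ is not linear, and fix $K_0$. Along any spread sequence with $K\le K_0$, at least $e^{-K_0}N/2$ neurons are collapsed, with probability tending to one. Moreover, there is a training problem with two inputs, satisfying Assumption 2, on which the first step decreases the loss by at least $1-e^{-K_0}/4$ in the dense limit, and by at most $1-e^{-K_0}/2$ for the pruned network, with probability tending to one.*

We now turn to SBP, whose mask depends on the data and does not satisfy Assumption 1. Start from the dense Gaussian network and keep the fraction $p$ of residual weights with the largest $|W\,\partial\mathcal L_0/\partial W|$. Let $\chi(x)=\partial\mathcal L_0/\partial f(x)$ and $\psi=\sum_x\chi(x)\phi(y^L(x))$. By Theorem 1, $\|\psi\|$ has a deterministic limit. We call the pruning loss *non-degenerate* if this limit is positive. For tanh, one nonzero input with a nonzero limit of $\chi$ is an example.

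**Theorem 3 (SBP collapses almost all neurons).** *Let $\phi$ be bounded, let the pruning loss be non-degenerate, and let $N,L\to\infty$ with $p\le(NL)^{-\alpha}$ for some $\alpha>0$. Then the fraction of collapsed neurons after SBP tends to 1 in probability. Consequently, however the surviving weights are rescaled and trained, if $v$ follows Assumption 2 then*

$$|f_t(x)-\langle v_t,U_tx\rangle|\le o_{\mathbb P}(1)\,\|y_t^L(x)-y_t^0(x)\| .$$

After SBP, either the hidden states explode or the predictor is asymptotically linear in $x$. At the same density, provided $pNL\to\infty$, random pruning follows the dense network. On the problem of Theorem 2, the latter becomes nonlinear after one step.

The reason for the collapse is that all scores in row $i$ carry the gradient of neuron $i$ as a factor. The residual connection preserves the size of this factor across layers, so the same few neurons are favoured at every depth. The statement is asymptotic, and does not contradict the advantage of SBP that Hayou et al. (2021) observe at moderate sizes.

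## 4 Conclusion

For Stable Resnets under random or magnitude pruning, the critical density is $1/(NL)$. Above it, neither the layerwise densities nor the presence of empty layers affects the training limit. SBP does not approach this threshold for bounded activations, because it concentrates the surviving weights on few neurons.

Our results concern fully connected one-layer branches, a fixed data set and a fixed number of steps, and they give no convergence rate. ReLU and unclipped SGD are not covered.

## A Preliminary results

### A.1 Notation

In Appendices A–C we fix a spread sequence with $K\to\infty$ and a number of steps, and we delete the layers with $p_l=0$. "W.h.p." means with probability tending to one. Constants do not depend on $N,L,K$. A quantity *vanishes as $k\to\infty$* if, for each $\varepsilon>0$ and each large fixed $k$, it is at most $\varepsilon$ w.h.p. Products and inequalities of vectors are coordinatewise.

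An edge is a triple $e=(l,i,j)$. The matrices in (1) have the form $A^l+B^l$, where $A_e=K^{-1/2}\delta_eW_e$ is the initial value. The change $B$ is *admissible*, meaning that $|B_e|\le R\delta_e/K$ for a fixed $R\ge1$. From now on $W$ denotes the initial weights, and $s_e=\delta_e(1+W_e^2)/K$. The gradients $g^l=N\,\partial f/\partial y^l$ satisfy

$$g^L=v,\qquad g^{l-1}=g^l+\phi'(y^{l-1})\,(A^l+B^l)^\top g^l,\qquad G_e=\sum_x\chi(x)\,g_i^l(x)\,\phi(y_j^{l-1}(x)),\tag{2}$$

where $\chi(x)$ is the derivative of the current loss in $f(x)$.

A *path* is a family $u=(u^l)_{0\le l\le L}$ in $\mathbb R^N$. For matrices $M=(M^l)_l$, put

$$u^*=\max_l|u^l|\in\mathbb R^N,\qquad (M\bullet u)^l=\sum_{l'\le l}M^{l'}u^{l'-1}.$$

The *grid layers* of level $k$ are $l(r2^{-k})$ for $0\le r\le2^k$. A *block* $I=(l_0,l_1]$ lies between two consecutive ones, and we write $|I|=2^{-k}$. Note that $\tau_{l_1}-\tau_{l_0}\to|I|$. The path $u1_I$ equals $u^l$ for $l_0\le l<l_1$ and is zero elsewhere. The path $\pi_ku$ takes at layer $l$ the value of $u$ at the last level-$k$ grid layer not exceeding $l$. Each argument uses finitely many blocks at a time.

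### A.2 Trimming

As in Feige and Ofek (2005), we first remove neurons of atypical degree.

**Appendix Lemma 1.** *One can delete edges, as a function of $(\delta,|W|)$, so that every fixed block eventually satisfies*

$$\max_i\sum_{l\in I,\,j}s_{lij}\le C|I|,\qquad\max_j\sum_{l\in I,\,i}s_{lij}\le C|I| .\tag{3}$$

*At each training step, the original and trimmed networks satisfy $f-f'\to0$ and $\|(y-y')^*\|\to0$ in probability.*

*Proof.* Take the finest level with $|I|\ge\max(K^{-1/4},\max_l(\tau_l-\tau_{l-1}))$. This level diverges, and its blocks have $\tau_{l_1}-\tau_{l_0}\le2|I|$. By Chernoff's bound, a given sum in (3) exceeds $C|I|$ with probability at most $e^{-K|I|}$. Call a neuron bad if one of its sums at this level does so, and delete all its edges. Then (3) holds, and each neuron is bad with probability at most $e^{-K^{2/3}}$.

Let $\mathsf m_q(z)=\mathbb E\,N^{-1}\sum_i|z_i|^q$. Call $z$ *moderate* if $\mathsf m_q(z)\le\exp(C_q\sqrt K)$ for all $q\ge1$. Call it *negligible* if, for all $q\ge1$, eventually $\mathsf m_q(z)\le\exp(-K^{2/3}/C_q)$. By Hölder's inequality, products of moderate vectors are moderate, and a moderate vector times a negligible one is negligible. The indicator of the bad neurons is negligible.

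Set $\Xi_e=C\delta_e(1+|W_e|)/\sqrt K$ and $\Pi=(\mathrm{Id}+\Xi^L)\cdots(\mathrm{Id}+\Xi^1)$. Entrywise, $\Pi$ dominates all partial products and $\sum_l\Xi^l$. Conditioning on one layer at a time and using Minkowski's inequality,

$$\mathbb E(\Pi\mathbf 1)_i^q\le\prod_l\mathbb E\Big(1+\sum_j\Xi^l_{1j}\Big)^q\le\prod_le^{C_qNp_l/\sqrt K}=e^{C_q\sqrt K}.$$

The same holds for $\Pi^\top$. For $z\ge0$, Jensen's inequality gives $(\Pi z)^{2q}\le(\Pi\mathbf 1)^{2q-1}\,\Pi z^{2q}$, hence

$$\mathsf m_q(\Pi z)^2\le\mathsf m_{2q-1}(\Pi\mathbf 1)\;\mathsf m_1\big((\Pi^\top\mathbf 1)\,z^{2q}\big).$$

So $\Pi$ and $\Pi^\top$ preserve both classes. In particular $y^*\le\Pi(\mathbf 1+|y^0|)$, $g^*\le\Pi|v|$ and $\chi$ are moderate in both networks.

We show by induction on the step that the differences in $U$ and $v$ are negligible, and that the difference in $(A+B)_e$ is at most $\Xi_e(\alpha_i\beta_j+\beta_i\alpha_j)$, with $\alpha$ negligible and $\beta$ moderate. Initially, take for $\alpha$ the indicator of the bad neurons. Subtracting the two forward recursions gives, with $b=C(\mathbf 1+y^*)$,

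$$(y-y')^*\le\Pi\big(|y^0-y'^0|+\alpha\,\Pi(\beta b)+\beta\,\Pi(\alpha b)\big),$$

which is negligible. The backward recursions give the transposed bound, with the further negligible source $C(y-y')^*\,\Pi^\top g^*$. Hence the differences in $f$ and $\chi$ are negligible. Since $Q_t$ is Lipschitz, formula (2) for $G_e$ completes the induction. ∎

In the rest of Appendices A–C, the network is the trimmed one.

### A.3 Two properties of the mask

Part (b) below is a weighted version of the light and heavy pairs argument of Friedman et al. (1989).

**Appendix Lemma 2.** *Fix a block $I$.*

*(a) Let $M_I=K^{-1}\sum_{l\in I}\delta^l$. Then $\sup_{|z|\le\mathbf 1}\big\|M_Iz-|I|\langle z,\mathbf 1\rangle\mathbf 1\big\|\to0$ in probability, and likewise for $M_I^\top$.*

*(b) W.h.p., for all $x\in\mathbb R_+^N$ with $\|x\|\le4$, the numbers $z_e=|A_e|x_ix_j/\sqrt{|I|}$ satisfy $\sum_{e:\,l\in I}\min(z_e,z_e^2)\le CN$.*

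*Proof.* (a) Before trimming, the number of edges between two given sets of neurons deviates from its mean by $\varepsilon NK$ with probability at most $2e^{-\varepsilon^2NK/4}$, for $\varepsilon\le1$. There are $4^N$ pairs of sets, and trimming deletes $o(NK)$ edges. This proves the claim in the normalized $\ell^1$ norm. By (3) the vectors are bounded, so it also holds in $\|\cdot\|$.

(b) Write $h(z)=\min(z,z^2)$. Round $x_i$ up to $2^{b_i}$ with an integer $b_i\ge0$, and let $n_b=\#\{i:b_i=b\}$. Then $\sum_b4^bn_b\le81N$. Put $b_e=\min(b_i,b_j)$. If $z_e>4^{b_e}$, then

$$h(z_e)\le z_e^24^{-b_e}\le s_e(x_i^2+x_j^2)/|I|,$$

so these edges contribute at most $CN$ by (3).

Let $Z_b$ be the sum of $h(z_e)$ over the edges of the untrimmed network with $l\in I$, $b_e=b$ and $z_e\le4^b$. Put $\theta=(b+1)4^{-b}\le1$. By convexity, $e^{\theta z}\le ez$ on $[1,4^b]$. Therefore $e^{\theta h(z)}-1\le e\theta z^2$ on $[0,4^b]$. Since $\sum_{l\in I}\mathbb EA_{lij}^2\le2|I|/N$, independence gives $\mathbb Ee^{\theta Z_b}\le\exp(C\theta4^bn_b)$.

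The variable $Z_b$ depends on $x$ only through the coordinates with $b_i\ge b$. Give each such configuration the weight $\prod_{i:b_i\ge b}16^{-b_i-1}$. The weights sum to at most $\exp(16^{-b}N)$. By Markov's inequality and a weighted union bound, with probability at least $1-e^{-\omega_b}$, all configurations satisfy

$$Z_b\le C4^bn_b+\frac{4^b}{b+1}\Big(3\sum_{b'\ge b}(b'+1)n_{b'}+16^{-b}N+\omega_b\Big).$$

Choose $\omega_b=(b+1)2^{-b}\sqrt N$ and sum over $4^b\le81N$. The right-hand sides sum to at most $CN$. Each $\omega_b$ is at least $(\log N)/C$, so the total failure probability tends to zero. ∎

## B Compressible paths

We combine chaining with a union bound weighted by description length. Encoding by thresholded increments is classical in nonlinear approximation (Cohen et al., 2001). Estimates that hold for one noise realization and all perturbations are in the spirit of Davie (2007).

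Let $\mathcal F_0$ be generated by the mask, $|W|$, and the initial $U,v$. Given $\mathcal F_0$, the signs of the $A_e$ are independent and uniform. A path is *adapted* if $u^l$ depends only on $\mathcal F_0$ and the signs in layers up to $l$.

### B.1 Records and coded paths

An *envelope* is a vector $a\in\{1,2,\dots\}^N$ with $\|a\|\le2$. There are at most $e^{CN}$ envelopes, and every vector of norm at most 1 is dominated by one. Given $a$, define the clock of neuron $i$ by

$$V_i^l=\sum_{l'\le l}\sum_js_{l'ij}\,a_j^2 .$$

By (3), $\sum_iV_i^L\le CN$.

A *link* is a pair $\gamma=(i,l)$ with $V_i^l>V_i^{l-1}$. Its *order* $\nu_\gamma$ is the least $\nu\in\mathbb Z$ such that $(V_i^{l-1},V_i^l]$ meets $2^{-\nu}\mathbb Z$. Let $l'$ be the last earlier layer at which row $i$ has a link of smaller order, or $0$ if there is none. The *span* of $\gamma$ is $(l',l]$, and we put $\Delta_\gamma Y=Y_i^l-Y_i^{l'}$.

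The clock interval of a span of order $\nu$ contains no multiple of $2^{1-\nu}$. It therefore has length less than $2^{1-\nu}$ and contains just one multiple of $2^{-\nu}$. So spans of equal order in a row are disjoint. Row $i$ has at most $2^\nu V_i^L$ links of order $\nu$.

Add to each row a root link of order 0, with $\Delta_\gamma Y=Y_i^0$. In total there are at most $C2^\nu N$ links of order $\nu$. Iterating $l\mapsto l'$ attaches to each $(i,l)$ a *chain*, consisting of links of distinct orders and the root. If $Y_i$ moves only at links, then $Y_i^l$ is the sum of $\Delta_\gamma Y$ over this chain.

A *record* consists of an envelope $a$, a precision $m\ge0$, and integers $q_\gamma$ indexed by the links. It defines the path

$$\hat Y_i^l=2^{-m}\sum_{\gamma\in\mathrm{chain}(i,l)}\frac{q_\gamma}{1+\nu_\gamma^2}.$$

To record a path $Y$ that moves only at links, round $2^m(1+\nu_\gamma^2)\Delta_\gamma Y$ towards zero. The error is then at most $2^{3-m}$ in every coordinate and layer. Define

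$$\mathrm{cost}(q)=\sum_{q_\gamma\ne0}\big(1+2|\nu_\gamma|+2\log|q_\gamma|\big).$$

For fixed $a$ and any $\theta\ge1$,

$$\sum_qe^{-\theta\,\mathrm{cost}(q)}\le\prod_\gamma\big(1+4e^{-\theta-2|\nu_\gamma|}\big)\le\exp(Ce^{-\theta}N).\tag{4}$$

The *length* of the record is $C_0N+m+\mathrm{cost}(q)$.

A *coded path* is a finite expression built from records with the following operations:

- sums, products and rational multiples;
- the maps $\phi$, $\phi'$ and $\phi[u,u']=\int_0^1\phi'(u'+s(u-u'))\,ds$;
- the maps $\pi_k$, and restriction to the layers between two grid layers;
- the map $u\mapsto A\bullet u$.

Enumerate these operations once and for all. The length $\ell(u)$ of an expression is the sum of the lengths of its records, plus $C_0+r$ for each use of the $r$-th operation. A fixed number of operations thus adds at most $N$ when $N$ is large. Every coded path is adapted. For large $C_0$, (4) and induction on the depth of the expression give

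$$\sum_ue^{-\ell(u)}\le1.\tag{5}$$

**Appendix Lemma 3.** *Let $b\ge1$. Suppose that for every $\nu$ the links of order $\nu$ satisfy*

$$|q_\gamma|\le C_1(1+|\nu|)^32^{-\nu/2}(1+\xi_\gamma),\qquad\sum_{\gamma:\,\nu_\gamma=\nu}\xi_\gamma^2\le b^2N .$$

*Then, with constants depending on $C_1$:*

*(a) any set of at most $\mu N$ links of order $\nu$ costs at most $C\mu N(1+|\nu|+\log(1+b^2/\mu))$;*

*(b) for $\nu\ge C$, the links of order $\nu$ cost at most $C\nu^72^{-\nu}b^2N$;*

*(c) $\mathrm{cost}(q)\le Cb^{3/2}N$.*

*Proof.* Part (a) follows from concavity of the logarithm. For (b), take $\nu$ so large that $\epsilon_\nu=C_1(1+\nu)^32^{-\nu/2}\le1/2$. Then $|q_\gamma|\le2\epsilon_\nu\xi_\gamma$, and the link costs at most $(3+2\nu)q_\gamma^2$. For (c), use (a) with $\mu=C2^\nu$ when $\nu\le C+\log_2b$, and (b) otherwise. The total is at most $Cb(1+\log b)^7N$. ∎

### B.2 Uniform martingale inequalities

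**Appendix Lemma 4.** *Fix a block $I$ and a level $k$. W.h.p., the following hold for all coded paths $u$, all $\sigma>0$ and all envelopes $a$, with $\lambda=1+(\ell(u)+|\log_2\sigma|)/N$ and $Y=A\bullet u$. The constant does not depend on $I$ or $k$.*

*(a) If $\|u^*\|\le\sigma$, then $\|(A\bullet u1_I)^*\|\le C\sigma\sqrt{\lambda|I|}$.*

*(b) If $u^*\le\sigma\mathbf 1$, then $\|(Y-\pi_kY)^*\|\le C\sigma\sqrt{(\lambda+k)2^{-k}}$.*

*(c) If $\sum_eA_e^2(u_j^{l-1})^2\le\sigma^2N$, then $N^{-1}\sum_i|Y_i^L|\le C\sigma\sqrt\lambda$.*

*(d) If $u^*\le\sigma a$, then for each $\nu$ the links of order $\nu$ satisfy*

$$|\Delta_\gamma Y|\le C\sigma2^{-\nu/2}\sqrt{1+|\nu|}\,(1+\xi_\gamma),\qquad\sum_{\gamma:\,\nu_\gamma=\nu}\xi_\gamma^2\le\lambda N .$$

*Proof.* Condition on $\mathcal F_0$, on the event of Appendix Lemma 2(b). It suffices to treat $\sigma\in2^{\mathbb Z}$. By (5), it is then enough to obtain failure probability $e^{-C'\lambda N}$, with $C'$ as large as we wish, for fixed $u,\sigma$ and a fixed auxiliary choice among $e^{CN}$. Divide $u$ by $\sigma$. We may assume that the hypotheses hold surely. Indeed, we can clip $u$ to a fixed envelope or, in (c), set it to zero just before the sum would exceed $N$. Both changes preserve adaptedness.

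(a) Let $u^*\le a$, $Z=A\bullet u1_I$ and $h=C\sqrt{\lambda|I|}$. Suppose that $\|Z^*\|\ge2h$, and take $|x_i|=\lfloor2Z_i^*/\|Z^*\|\rfloor$. Then $1\le\|x\|\le2$ and, for a suitable choice of signs, every $x_iZ_i$ reaches $hx_i^2$.

Now fix one of the $e^{CN}$ integer vectors with $1\le\|x\|\le2$, and stop row $i$ when $x_iZ_i$ first reaches $hx_i^2$. We must bound the probability that the stopped sum $\sum_ix_iZ_i$ is at least $hN$. Apply Appendix Lemma 2(b) to $|x|+a$. The edges with $z_e>1$ contribute at most $C\sqrt{|I|}N$ in absolute value. The others form a martingale in the signs whose squared coefficients sum to at most $C|I|N$. Azuma's inequality gives the required bound.

(b) Assign to each row one block of level $k$, which gives $2^{kN}$ choices, and restrict the row to its block. Repeat the stopping argument. By (3), the squared coefficients of all edges sum to at most $C2^{-k}N$.

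(c) Apply Azuma's inequality to $\sum_i\pm Y_i^L$ for each of the $2^N$ choices of signs.

(d) Put $\zeta_\gamma=2^{(\nu-1)/2}\Delta_\gamma Y$. The spans are disjoint and have clock length less than $2^{1-\nu}$, so $\mathbb E\exp(\sum_\gamma x_\gamma\zeta_\gamma)\le\exp(\sum_\gamma x_\gamma^2/2)$ for all real $x$. Integrating over Gaussian $x$ gives $\mathbb E\exp(\frac14\sum_{\gamma\in S}\zeta_\gamma^2)\le2^{|S|/2}$ for every set $S$ of links of order $\nu$. Summing over $S$,

$$\mathbb E\exp\Big(\tfrac14\sum_\gamma(\zeta_\gamma^2-4|\nu|)_+\Big)\le\big(1+\sqrt2e^{-|\nu|}\big)^{C2^\nu N}\le e^{CN}.$$

Thus $\sum_\gamma(\zeta_\gamma^2-4|\nu|)_+\le C(1+|\nu|)\lambda N$, except with probability $e^{-C'(1+|\nu|)\lambda N}$. Sum over $\nu$. ∎

### B.3 Integrating non-adapted paths

A path $u$, adapted or not, is *$\Lambda$-compressible within* a vector $\alpha$ if for every $m\ge0$ there is a coded path $u_m$ with

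$$(u-u_m)^*\le2^{-m}\alpha,\qquad\ell(u_m)\le\Lambda2^{3m/2}N .$$

We put $u_m=0$ for $m<0$, and use two classes of paths.

- $\mathcal C(\Lambda)$: paths with $\|u^*\|\le1$ that are $\Lambda$-compressible within $\mathbf 1$.
- $\mathcal U(c,\Lambda)$: paths that, for some envelope $a$, satisfy $u^*\le ca$ and are $\Lambda$-compressible within $ca$.

**Appendix Lemma 5.** *Fix $c\ge1$ and a block $I$. W.h.p., for all admissible $B$, all $M\in\{A,B,A+B\}$, $\Lambda\ge1$, $u\in\mathcal U(c,\Lambda)$ and $\|z\|\le c$:*

*(a) $\|(M\bullet u1_I)^*\|\le C\sqrt{\Lambda|I|}\,\|u^*\|^{1/4}$;*

*(b) $z+M\bullet u$ is $(\Lambda/8+C\Lambda^{3/4})$-compressible within $\mathbf 1$.*

*The constant does not depend on $\Lambda$ or $I$.*

*Proof.* We treat $M=A+B$; the other cases omit a term. The differences $u_{m+1}-u_m$ are bounded by $C2^{-m}a$ and have $\lambda\le C\Lambda2^{3m/2}$. Summing Appendix Lemma 4(a) over these differences gives

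$$\|(A\bullet(u-u_m)1_I)^*\|\le C\sqrt{\Lambda|I|}\,2^{-m/4}.\tag{6}$$

Choose $2^{-m}$ comparable to $\|u^*\|/c$, and apply Appendix Lemma 4(a) to $u_m$ itself. This proves (a) for $A$. For $B$, (3) and the Schur test give the bound $C|I|\,\|u^*\|$.

For (b), let $Y=z+A\bullet(u-u_{m-2})+B\bullet u$. This path moves only at links. Away from the roots, $|\Delta_\gamma(B\bullet u)|\le Rc\,2^{1-\nu}$, and there are at most $C2^\nu N$ links of order $\nu$. Adding Appendix Lemma 4(d) over the differences, we obtain for each $\nu$

$$|\Delta_\gamma Y|\le C2^{-\nu/2}\sqrt{1+|\nu|}\,(2^{-m}+\xi_\gamma),\qquad\sum_{\gamma:\,\nu_\gamma=\nu}\xi_\gamma^2\le\Lambda N .\tag{7}$$

The record $\hat Y$ of $Y$ at precision $m+3$ therefore satisfies Appendix Lemma 3 with $b=2^m\sqrt\Lambda$. The coded path $A\bullet u_{m-2}+\hat Y$ is within $2^{-m}$ of $z+M\bullet u$. Its length is at most $(\Lambda/8+C\Lambda^{3/4})2^{3m/2}N$. ∎

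In particular, constant paths of norm at most 1 belong to $\mathcal C(C)$. By homogeneity, with $A_I=\sum_{l\in I}A^l$,

$$\|(M\bullet z1_I)^*\|\le C\|z\|\quad\text{for all vectors }z,\qquad\|A_I\|_{\mathrm{op}}\le C .\tag{8}$$

## C Proofs for Section 2: Training Pruned Stable Residual Networks

### C.1 Contraction and proof of Proposition 1

Everything in this subsection holds w.h.p., uniformly over admissible $B$ and over $y^0$ of bounded norm. When working on a block $I=(l_0,l_1]$, we extend $y$ as a constant on either side of it.

Define the Picard iterates $y_{[0]}=y^{l_0}$ and

$$y_{[r+1]}=y^{l_0}+(A+B)\bullet\phi(y_{[r]})1_I .$$

They equal $y$ for $r\ge L$. Let $\rho\ge\max(1,2\|y^{l_0}\|)$ be a fixed integer. If $y_{[r]}/\rho\in\mathcal C(\Lambda)$, then $\phi(y_{[r]})1_I/\rho\in\mathcal U(c,2\Lambda)$, where $c$ depends only on $\phi$. By Appendix Lemma 5, $y_{[r+1]}/\rho$ is $(\Lambda/4+C\Lambda^{3/4})$-compressible within $\mathbf 1$, and $\|y_{[r+1]}^*\|/\rho\le\frac12+C\sqrt{\Lambda|I|}$.

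Choose $\Lambda=\Lambda_0$ large, and then a level $k_0$, both independent of $\rho$. On every block of level at least $k_0$, induction gives

$$y_{[r]}/\rho\in\mathcal C(\Lambda_0)\quad\text{for all }r.\tag{9}$$

Doubling $\rho$ on each of the $2^{k_0}$ successive blocks shows that $\|y^*\|\le C$ over the whole network. Hence (9) holds with a single constant $\rho$.

Let $D=\phi[y,y_{[r]}]$, which includes $D=\phi'(y)$. This path is bounded and is $3\Lambda_0$-compressible within $C\mathbf 1$. Define

$$\mathcal Tw=(A+B)\bullet(Dw1_I).$$

If $\Lambda_1$ is large and $w\in\mathcal C(\Lambda_1)$, then $2Dw1_I\in\mathcal U(C,2\Lambda_1)$, because $(Dw-D_mw_m)^*\le C2^{-m}(\mathbf 1+w^*)$. Apply Appendix Lemma 5 again. For any sufficiently large $\Lambda_1$ there is $k_1\ge k_0$ such that, on blocks of level at least $k_1$,

$$w\in\mathcal C(\Lambda_1)\quad\Longrightarrow\quad2\mathcal Tw\in\mathcal C(\Lambda_1),\qquad\|(\mathcal Tw)^*\|\le\tfrac14\|w^*\|^{1/4}.\tag{10}$$

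We call these blocks *short*. Since $y-y_{[r+1]}=\mathcal T(y-y_{[r]})$ with $D=\phi[y,y_{[r]}]$, it follows that

$$\|(y-y_{[r]})^*\|\le C2^{-r}.\tag{11}$$

From now on, $D=\phi'(y)$. For a constant path $w$, put $P_r^lw=(\mathcal T^rw)^l$. By (10), for $l\in I$,

$$\frac{\partial y^l}{\partial y^{l_0}}=\sum_{r\ge0}P_r^l,\qquad\|P_r^l\|_{\mathrm{op}}\le2^{-r-1}\quad(r\ge1).\tag{12}$$

The singular values of this matrix lie in $[1/2,3/2]$. Multiplying over $2^{k_1}$ blocks proves Proposition 1 for the trimmed network, and also gives $\max_l\|g^l\|\le C\|v\|$. If $K\ge(\log N)^2$, then $Ne^{-K^{2/3}}\to0$, so w.h.p. nothing was trimmed. ∎

### C.2 Tame vectors

A *program vector* is obtained from the initial $v$ and the columns of the initial $U$ by a fixed finite sequence of coordinatewise Lipschitz maps and multiplications by matrices $A_I$ or $A_I^\top$. A vector is *tame* if, for each $\varepsilon>0$, it is w.h.p. within $\varepsilon$ of some fixed program vector.

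**Appendix Lemma 6.** *The joint empirical law of finitely many tame vectors converges in probability, in $W_2$, to a deterministic law.*

*Proof.* We follow the polynomial method of Bayati et al. (2015) and Wang et al. (2024). We may use blocks of a single level. First consider programs with polynomial maps. By the estimates in the proof of Appendix Lemma 1, trimming changes their vectors negligibly, so we may use the untrimmed matrices. These have independent symmetric entries. We have $N\,\mathbb E(A_I)_{ij}^2\to|I|$ and, by Rosenthal's inequality,

$$N\,\mathbb E(A_I)_{ij}^{2q}\le C_q(N^{1-q}+K^{1-q})\to0\qquad(q\ge2).$$

An empirical moment is a finite linear combination of sums over index assignments to the vertices of a tree. The edges of the tree carry matrix entries, and its vertices carry monomials in the initial vectors. Group the assignments by their pattern of equal indices. A pattern with $n$ distinct indices has $(1+o(1))N^n$ assignments and, by connectedness, at least $n-1$ distinct matrix entries. After division by $N$, it contributes to the limiting expectation only if it has exactly $n-1$ distinct entries, each used twice. For the product of two empirical moments, patterns in which the trees share an index contribute $O(1/N)$, and the others factorize asymptotically. So all empirical moments converge in probability, to the same limits as for matrices with $\mathcal N(0,|I|/N)$ entries.

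For Gaussian matrices we use the Master Theorem of Yang (2020). It states that, in a program with polynomially bounded maps, empirical averages of polynomially bounded functions converge to expectations of random variables $Z^z$, one for each vector $z$. For a product $Mz$, one has $Z^{Mz}=\hat Z^{Mz}+\dot Z^{Mz}$. The variables $\hat Z$ and those of the initial vectors are jointly Gaussian, and $\dot Z^{Mz}$ is a deterministic linear combination of the variables of earlier vectors.

Subtract this linear combination of earlier vectors from each product. Together with the initial vectors, we obtain polynomial program vectors $\xi=(\xi^1,\dots,\xi^n)$ with Gaussian limiting moments, and every vector of the program is a coordinatewise polynomial in $\xi$. A Gaussian law is determined by its moments. Hence, for our matrices too, the empirical average of any continuous function of $\xi$ with polynomial growth converges to its Gaussian expectation.

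Polynomials are dense in Gaussian $L^2$. So a Lipschitz function of polynomial program vectors can be approximated in $\|\cdot\|$ by a polynomial program vector. By (8), such approximations survive multiplication by $A_I$ and $A_I^\top$. By induction, every tame vector can be approximated by polynomial program vectors, and the claim follows. ∎

Consequently, inner products of tame vectors converge to constants, and the squared coordinates of a tame vector are uniformly integrable. We may thus approximate tame vectors by *bounded* program vectors, meaning that the last map is bounded. Tameness is preserved by Lipschitz maps, by $A_I$ and $A_I^\top$, and by multiplication with a bounded tame vector.

A path $u$ is *tame* if its values at grid layers are tame and $\|(u-\pi_ku)^*\|$ vanishes as $k\to\infty$. Then $u^*$ and each $u^{l(\tau)}$ are tame. Tame paths are closed under Lipschitz maps and under approximation in the norm $\|u^*\|$.

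An admissible $B$ is *tame* if, for each $\varepsilon>0$, w.h.p. $\sum_e|B_e-\bar B_e|\le\varepsilon N$ for some $\bar B$ of the following form. On each block of some fixed level,

$$\bar B_e=\frac{\delta_e}K\sum_r\alpha_i^r\beta_j^r,\qquad|\bar B_e|\le\frac{R+1}K,$$

with finitely many bounded tame vectors $\alpha^r,\beta^r$ depending on the block. By (3), the vectors of row and column sums of $|B-\bar B|$ have norm at most $C\sqrt\varepsilon$. Together with Appendix Lemma 2(a), this shows that

$$\sum_{l\in I}B^l\ \text{and its transpose preserve tameness, for every block }I.\tag{13}$$

### C.3 The forward pass

**Appendix Lemma 7.** *If $y^0$ and $B$ are tame, then the path $y$ is tame.*

*Proof.* We first show that $(A+B)\bullet u$ is tame whenever $u$ is tame and w.h.p. belongs to a fixed class $\mathcal U(c,\Lambda)$. We have $u-\pi_ku\in\mathcal U(2c,3\Lambda)$, so Appendix Lemma 5(a) lets us replace $u$ by $\pi_ku$. By linearity and (8), we may then assume that $u=z1_I$ for a bounded program vector $z$.

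The values at grid layers are tame by (13). On blocks of level $k$, the oscillation of $B\bullet u$ is at most $C2^{-k}$. For $A\bullet u$, round $z$ to a fixed small accuracy, which has a small effect by (8). The rounded path is coded with length $O(N)$, so Appendix Lemma 4(b) shows that its oscillation vanishes as $k\to\infty$.

Now take a short block with $y^{l_0}$ tame. By (9) and induction, every Picard iterate is tame. By (11), so is $y$. Proceed from block to block. ∎

### C.4 The backward pass

Assume that $y^0$, $B$ and $v$ are tame, and fix a short block $I=(l_0,l_1]$. For a path $E$, write

$$X[E]=\sum_{l\in I}A^l\,\mathrm{diag}(E^{l-1}).$$

Suppose that $E$ is bounded and is $C$-compressible within $C\mathbf 1$. Applying Appendix Lemma 5(a) to $Ew$, for all unit vectors $w$, gives

$$\|X[E]\|_{\mathrm{op}}\le C\max_{l,i}|E_i^l|^{1/4}.\tag{14}$$

The next lemma rules out that the gradient concentrates on the few neurons where $y$ oscillates quickly.

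**Appendix Lemma 8.** *The transpose of $X_I=\sum_{l\in I}(A^l+B^l)\,\mathrm{diag}(D^{l-1})$ preserves tameness.*

*Proof.* By (3) and (14), $X_I$ has bounded norm, so it suffices to consider a bounded program vector $z$. If $D$ is replaced by $\pi_kD$, the result is tame by (13). Put $E=D-\pi_kD$. The error in the $B$ term is at most $CE^*$ coordinatewise, and its norm vanishes as $k\to\infty$. It remains to show that $\|X[E]^\top z\|$ vanishes.

Fix $\varepsilon\in(0,1)$ and let $S=\{i:(y-\pi_ky)_i^*>\varepsilon\}$. For any $\beta>0$ and large $k$, w.h.p. $|S|\le\beta N$.

*Step 1: the rows in $S$ have a short description.* For a constant $H\ge\rho$, use the envelope $a=\mathbf 1+\lfloor y^*/H\rfloor$. It satisfies $\|a-\mathbf 1\|\le\rho/H$, and $\phi(y)1_I\in\mathcal U(CH,2\Lambda_0)$ with this envelope. Record $y$ with error at most $\varepsilon$, and set all integers outside the rows $S$ to zero. Call the resulting integers $q$ and the resulting path $\hat y$. By (7) with $m=0$, Appendix Lemma 3 applies with constants depending on $H$ and $\varepsilon$.

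Given $\eta>0$, parts (a) and (b) of that lemma provide $\nu_0$ such that all orders $|\nu|>\nu_0$ together cost at most $\eta N/2$. The number of remaining links in the rows $S$ is at most $|S|+2^{\nu_0+1}\sum_{i\in S}V_i^L$. By (3), for every $H'$,

$$\sum_{i\in S}V_i^L\le CH'^2|S|+CN\|a1_{\{a>H'\}}\|^2 .$$

Since $y^*$ is tame, this is an arbitrarily small multiple of $N$ if we take $H'$ large and then $\beta$ small. Appendix Lemma 3(a) then gives $\mathrm{cost}(q)\le\eta N$.

By (4), for each envelope there are at most $\exp((\theta\eta+Ce^{-\theta})N)$ such arrays, for any $\theta\ge1$. Also, the number of integer vectors of norm at most $r$ is $e^{o(1)N}$ as $r\to0$, which applies to $a-\mathbf 1$ and to the indicator of $S$. Choose $H$ large and $\eta$ small, then $\beta$ small, then $k$ large. W.h.p. the triple $(S,a,q)$ then lies in an $\mathcal F_0$-measurable list of at most $e^{\varepsilon^2N}$ triples, all with $|S|\le\beta N$.

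Let $\hat E=(\phi'(\hat y)-\pi_k\phi'(\hat y))1_S$. This coded path has length at most $CN$, and $|E-\hat E|\le C\varepsilon$ everywhere, with $C$ independent of $\varepsilon$ and $k$. By (14),

$$\|X[E-\hat E]\|_{\mathrm{op}}\le C\varepsilon^{1/4},\qquad\|X[\hat E]\|_{\mathrm{op}}\le C .$$

*Step 2: removing the columns in $S$.* Let $z^S$ be the output of the program for $z$ when the columns $S$ of every $A^l$ are set to zero. For small $\beta$, w.h.p. $\|z-z^S\|\le\varepsilon$ for all $|S|\le\beta N$. This follows by induction over the program, using (8). The new error at a multiplication is $A_{I'}(1_Sz')$ or $1_SA_{I'}^\top z'$ for a program vector $z'$, and it is small by uniform integrability.

Fix a triple in the list. Condition on $\mathcal F_0$ and on the signs outside the columns $S$, so that $\hat E$ and $z^S$ are fixed. The coordinates

$$\zeta_j=(X[\hat E]^\top z^S)_j=\sum_{l\in I,\,i}\hat E_j^{l-1}A^l_{ij}z_i^S$$

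vanish outside $S$. They are independent and, by (3), subgaussian with bounded variance proxy. Hence $\mathbb E\exp(\sum_j\zeta_j^2/C)\le2^{|S|}$. A union bound over the list gives $\|\zeta\|^2\le C(\beta+\varepsilon^2)$ w.h.p.

Taking $\beta\le\varepsilon^2$ and combining the two steps, we get $\|X[E]^\top z\|\le C\varepsilon^{1/4}$. ∎

**Appendix Lemma 9.** *The vector $g^l$ is tame at every grid layer.*

*Proof.* We have $g^{l_0}=\sum_r(P_r^{l_1})^\top g^{l_1}$. By (12), it suffices to show that $(P_r^l)^\top$ preserves tameness for every $r$ and every grid layer $l\in[l_0,l_1]$. This is clear for $r=0$. We claim that, for a bounded program vector $z$, the norm of

$$(P_{r+1}^l)^\top z-\sum_{I'}(P_r^{l_0'})^\top X_{I'}^\top z\tag{15}$$

vanishes as $k\to\infty$. Here $I'=(l_0',l_1']$ ranges over the level-$k$ blocks in $(l_0,l]$. Together with Appendix Lemma 8, the claim completes the induction on $r$.

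Test (15) against a unit vector $w$, and let $\tilde w=\mathcal T^rw$. The result is $\langle z,((A+B)\bullet u)^L\rangle$, where

$$u=D(\tilde w-\pi_k\tilde w)1_{(l_0,l]}\in\mathcal U(C,C),$$

uniformly in $w$ and $k$. Appendix Lemma 5(a), applied to the increments of $\tilde w$, gives $\|(u1_{I'})^*\|\le C2^{-k/2}$ for each $I'$. By (3), the $B$ term is at most $C2^{-k/2}$, and $\sum_eA_e^2(u_j^{l'-1})^2\le C2^{-k}N$, where $e=(l',i,j)$.

The last bound also holds for $u_m$ with $m=\lceil k/2\rceil$. Apply Appendix Lemma 4(c) to $u_m$, and (6) to $u-u_m$. Since $z$ is bounded, the $A$ term is at most $C2^{-m}2^{3m/4}+C2^{-m/4}$. ∎

In a sparse network, the update reads $g_i^l$ only at the layers where neuron $i$ has an edge. We therefore need continuity of $g$ along the edges.

**Appendix Lemma 10.** *Let $\bar l$ be the right endpoint of the level-$k$ block containing $l$. Then $(NK)^{-1}\sum_e\delta_e|g_i^l-g_i^{\bar l}|$ vanishes as $k\to\infty$.*

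*Proof.* It suffices to bound the part $\Theta$ of this sum coming from a fixed short block $I$. For $l\in I$ put $B'_e=K^{-1}\delta_e\,\mathrm{sgn}(g_i^l-g_i^{\bar l})$, and put $B'_e=0$ otherwise. This array is admissible. Let $w=B'\bullet\mathbf 1$ and $u=w-\pi_kw$. Then

$$\Theta=\sum_{l\in I}\langle g^l,u^l-u^{l-1}\rangle .$$

By (3), $u^*\le C2^{-k}$. By Appendix Lemma 5(b), $u\in\mathcal C(\Lambda_1)$ for large $k$, provided $\Lambda_1$ was chosen large enough. The path $\tilde u=\sum_{r\ge0}\mathcal T^ru$ starts from zero at $l_0$ and solves

$$\tilde u^l=\tilde u^{l-1}+(A^l+B^l)(D^{l-1}\tilde u^{l-1})+u^l-u^{l-1}.$$

Using (2), the sum telescopes to $\Theta=\langle g^{l_1},\tilde u^{l_1}\rangle$. By (10), $\Theta\le C\sum_r2^{-r}(C2^{-k})^{4^{-r}}$, which tends to zero as $k\to\infty$. ∎

### C.5 Proof of Theorem 1 and Corollary 1

We show by induction on $t$ that $B_t$, $v_t$ and the columns of $U_t$ are tame. This holds at $t=0$, where $B_0=0$. Suppose that it holds up to step $t$.

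Appendix Lemmas 7, 9 and 10 apply at each of these steps and to each input. By Appendix Lemma 6, the outputs converge in probability to constants, and so do the loss derivatives $\chi$. The normalized gradients of $v$ and $U$ are $\sum_x\chi(x)y^L(x)$ and $\sum_x\chi(x)g^0(x)x^\top$. Hence $v_{t+1}$ and the columns of $U_{t+1}$ are tame.

By (2) and Assumption 2,

$$B_{t+1,e}=\frac{\delta_e}K\,F(\boldsymbol\chi,\mathbf g_i^l,\mathbf y_j^{l-1}),$$

where $F$ is continuous, $|F|\le R$, and the bold symbols collect all inputs and all steps up to $t$. Replace $\boldsymbol\chi$ by its limit. Replace $\mathbf g^l$ and $\mathbf y^{l-1}$ by their values at the right and left endpoints, respectively, of the level-$k$ block containing $l$.

Fix $\varepsilon>0$. The endpoint vectors have bounded norms. By (3) and Chebyshev's inequality, the new arguments lie in a compact box, independent of $k$, for all but $\varepsilon NK$ edges. By Appendix Lemmas 7 and 10, for large $k$ the arguments change by as little as we wish on all but $\varepsilon NK$ edges. On a slightly larger box, $F$ is uniformly continuous and is within $\varepsilon$ of a polynomial. Compose this polynomial with coordinatewise truncation to the box. It becomes a finite sum of products $\alpha_i^r\beta_j^r$ of bounded tame vectors. The resulting $\bar B$ satisfies $\sum_e|B_{t+1,e}-\bar B_e|\le C\varepsilon N$, so $B_{t+1}$ is tame.

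Thus, along every spread sequence with $K\to\infty$, the outputs and the empirical laws of the hidden states have deterministic limits. Appendix Lemma 1 transfers this to the untrimmed network. Interleaving two such sequences gives another one, so the limits do not depend on the sequence. This proves Theorem 1.

If Corollary 1 failed, there would be counterexamples with $N,L,K\to\infty$. Along them the pruned and dense predictions would have the same limit, which is a contradiction. ∎

## D Proofs for Section 3: Neuron Collapse and Sensitivity-Based Pruning

### D.1 Proof of Theorem 2

Since $p_l\le K_0/N$, neurons collapse independently with probability $\prod_l(1-p_l)^N=e^{-K+o(1)}$. This gives the first claim.

Take $\mathcal X=\{x,2x\}$ with $x\ne0$, and

$$\mathcal L_0=2f(x)-f(2x)=-\langle v,Z\rangle,\qquad Z=y^L(2x)-2y^L(x).$$

Train only $v$, with $Q_0(z)=z/(z^2+\epsilon^2)$. The first step decreases the loss by

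$$\frac1N\sum_i\frac{Z_i^2}{Z_i^2+\epsilon^2}.\tag{16}$$

A collapsed neuron has $Z_i=0$, which proves the bound for the pruned network.

Now consider the dense Gaussian network with $L$ fixed and $N\to\infty$. By the law of large numbers, applied layer by layer, the empirical law of $(y^l(x),y^l(2x))$ converges to that of a centred Gaussian pair $Y^l$. Its covariance satisfies $\Sigma_l=\Sigma_{l-1}+L^{-1}\mathbb E[\phi(Y^{l-1})\phi(Y^{l-1})^\top]$. The limit of $Z$ is Gaussian, with variance

$$\frac1L\sum_{l<L}\mathbb E\big(\phi(Y_2^l)-2\phi(Y_1^l)\big)^2 .$$

The term $l=0$ is positive. Otherwise $\phi(2z)=2\phi(z)$ for all $z$, and differentiability at zero would make $\phi$ linear. Since $|\Sigma_l-\Sigma_0|\le Cl/L$, continuity shows that the variance is bounded below uniformly in $L$.

Letting $N$ grow sufficiently fast with $L$, we see that the limit law of $Z$ in Theorem 1 is a non-degenerate Gaussian. For small $\epsilon$, the limit of (16) therefore exceeds $1-e^{-K_0}/4$. ∎

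Since $f_0^\infty=0$, the dense limit on this problem satisfies $f_1^\infty(2x)\ne2f_1^\infty(x)$. For bounded $\phi$ this loss is also non-degenerate, because $2\phi(Y_1)\ne\phi(Y_2)$ whenever $|\phi(Y_1)|>\frac12\sup|\phi|$.

### D.2 Proof of Theorem 3

We may assume that $\alpha\le1$. All quantities below refer to the dense network at initialization. Ranking by sensitivity is the same as ranking by $|W_eG_e|$, and $\chi$ is bounded w.h.p.

*Step 1: continuity in depth.* We claim that, for $l'<l$,

$$\mathbb E|y_i^l-y_i^{l'}|^4+\mathbb E|g_i^l-g_i^{l'}|^4\le C\Big(\frac{l-l'}L\Big)^2 .\tag{17}$$

For $y$, this is the Burkholder–Davis–Gundy inequality. For $g$, let $J_{l',l}=\partial y^l/\partial y^{l'}$ and write $|\cdot|_2$ for the Euclidean norm. If $w$ depends only on $U$ and the first $l'$ layers, then $w^l=J_{l',l}w$ is a martingale. The conditional fourth moment of its increment is at most $CL^{-2}|w^{l-1}|_2^4$. The same inequality and Grönwall's lemma give

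$$\mathbb E|w^l|_2^4\le C\,\mathbb E|w|_2^4,\qquad\mathbb E|w^l-w|_2^4\le C\Big(\frac{l-l'}L\Big)^2\mathbb E|w|_2^4 .$$

Now $g_i^{l'}-g_i^l=v^\top J_{l,L}(J_{l',l}-\mathrm{Id})e_i$, where $e_i$ is a coordinate vector and $v$ is an independent Gaussian vector. This proves (17). By Kolmogorov's chaining argument, $\mathbb E(g_i^*)^4\le C$. Likewise, over the last $\eta L$ layers, the largest deviations of $g_i^l$ from $v_i$ and of $y_j^{l-1}$ from $y_j^L$ have fourth moments $O(\eta^2)$.

*Step 2: the pruning threshold is high.* The vector $\psi$ is bounded and its norm has a positive limit. So there is $c>0$ such that, w.h.p., at least $2cN$ coordinates have $|\psi_j|\ge2c$. Fix $H\ge1$ and $\varepsilon>0$. W.h.p. at least $2c_HN$ coordinates have $H\le|v_i|\le2H$, for some $c_H>0$. On these rows, (2) gives

$$|G_e-v_i\psi_j|\le C\max_x\big(|g_i^l(x)-v_i|+H|y_j^{l-1}(x)-y_j^L(x)|\big).$$

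Take $\eta$ small and use Step 1 with Markov's inequality. With probability at least $1-\varepsilon-o(1)$, there are sets with $|S|\ge c_HN$ and $|T|\ge cN$ such that $|G_e|\ge cH$ for all $i\in S$, $j\in T$ and all of the last $\eta L$ layers.

Each weight exceeds $\sqrt{\alpha\log(NL)}$ in absolute value with probability $p'=(NL)^{-\alpha/2+o(1)}$, and $p'NL\to\infty$. Use Chernoff's bound and a union bound over the at most $4^N$ pairs $S,T$ of these sizes. W.h.p., every such pair contains at least $\frac13c\,c_H\,\eta\,p'N^2L$ such weights in the last $\eta L$ layers. This exceeds the budget $pN^2L$. Hence every surviving weight has

$$|W_eG_e|\ge cH\sqrt{\alpha\log(NL)}.$$

*Step 3: a typical row stays below the threshold.* With probability $1-o(1)$, all weights in a given row $i$ are at most $2\sqrt{\log(NL)}$ in absolute value. Since $\phi$ is bounded, $|G_e|\le C\max_xg_i^*(x)$ in this row. It can then keep a weight only if $\max_xg_i^*(x)\ge H/C$, which has probability at most $CH^{-4}$. The expected fraction of non-collapsed neurons is thus at most $\varepsilon+CH^{-4}+o(1)$, with $C$ independent of $H$. Let $\varepsilon\to0$ and $H\to\infty$.

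Finally, $y_t^L(x)-y_t^0(x)$ is supported on the set $S'$ of non-collapsed neurons. By the Cauchy–Schwarz inequality,

$$|f_t(x)-\langle v_t,U_tx\rangle|\le\|v_t1_{S'}\|\,\|y_t^L(x)-y_t^0(x)\| .$$

Since $|v_t|\le|v_0|+C$ and $|S'|/N\to0$ in probability, the first factor tends to zero in probability. ∎
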